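\documentclass{aa}

\usepackage[varg]{txfonts}
\usepackage{natbib}
\usepackage{amsmath}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\O{\mathcal{O}}
\def\M{\mathcal{M}}
\def\CC{\mathcal{C}}
\def\Sub{\mathcal{S}}
\def\t{^\mathrm{T}}
\def\mt{^\mathrm{-T}}
\def\id{\mathrm{Id}}
\def\leaf{\textsc{leaf}}
\def\spleaf{\textsc{s+leaf}}
\def\celerite{\textit{celerite}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spc}{sc}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{prf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Which correlated noise models scale linearly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A converse to the \spleaf{} algorithm for continuous stationary kernels}
\institute{}

\abstract{
Gaussian models of correlated noise are a standard tool for astronomical time series, and their cost often dictates the choice of kernel. The \spleaf{} model, whose covariance is a semiseparable matrix plus a near-diagonal one, has an exact likelihood at a cost linear in the number $n$ of observations. We ask whether some other algorithm could achieve this for other kernels.

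We consider algorithms made of smooth two-argument operations and binary tests, and we require them to work for all samplings with a fixed minimal spacing. We prove that a continuous stationary kernel has an exact likelihood of cost $\O(n)$ if and only if it is an exponential polynomial beyond some lag, in which case its covariance matrices are \spleaf{}. Every other such kernel has a worst-case cost $\Omega(n\ln n/\ln\ln n)$. The obstruction survives approximation. If such a kernel tends to zero and white noise is present, every substitute Gaussian model of linear cost has, for some sampling, a Kullback--Leibler error proportional to $n$.

For arbitrary kernels, with no stationarity or regularity, we show that the covariance can be applied to a vector at linear cost, after precomputation, if and only if its grid rank is bounded. For stationary kernels that are analytic at large lags and not \spleaf{}, the lower bound on exact computation holds at almost every sampling, even with unlimited precomputation. It is then quadratic for the squared-exponential and the usual quasiperiodic kernels.
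}

\maketitle

\section{Introduction}
\label{sec:intro}

Stars and instruments both produce noise that is correlated in time. In radial velocity and photometric surveys, this noise is commonly described as a Gaussian process \citep[e.g.,][]{haywood}. For observation times $t_1<\dots<t_n$, the covariance matrix is
\begin{equation}
  \label{eq:model}
  C_{i,j}(t) = k(t_i-t_j) + F_{i,j}(t),
\end{equation}
where $k$ is an even stationary kernel and $F$ collects short-range terms such as photon noise and nightly calibration errors. A popular choice is the quasiperiodic kernel
\begin{equation}
  \label{eq:qp}
  k(\tau) = k(0)\exp\left(-\frac{\tau^2}{2\ell^2}-\xi\sin^2(\nu\tau)\right),\qquad \xi\geq0,
\end{equation}
which reduces to the squared exponential for $\xi=0$. A dense factorization of $C$ takes $\O(n^3)$ operations, so much effort has gone into finding models with a linear cost.

The list of such models has grown in steps. \citet{rybicki} treated the exponential kernel. \citet{ambikasaran} and \citet{celerite} treated sums of exponentials and of damped sinusoids, the \celerite{} model. \citet{spleaf} added a near-diagonal (\leaf{}) matrix to a semiseparable one and obtained the \spleaf{} model. When the times have a minimal spacing, their algorithm has a linear cost whenever there is a lag $\tau_0\geq0$ such that
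\begin{equation}
  \label{eq:tail}
  k(\tau) = \sum_{s}\mathrm{e}^{-\lambda_s\tau}\big(a_s(\tau)\cos\nu_s\tau+b_s(\tau)\sin\nu_s\tau\big)
  \quad(\tau\geq\tau_0),
\end{equation}
where the sum is finite, possibly empty, and $a_s$, $b_s$ are polynomials. The right-hand side is an exponential polynomial. We call $k$ an \emph{\spleaf{} kernel} if it satisfies Eq.~(\ref{eq:tail}). It is unconstrained below $\tau_0$.

Other kernels are handled by approximation, with hierarchical matrices \citep{hodlr} or with semiseparable and state-space substitutes \citep{loper,spleaf2,bolin}. This leaves open whether the list of exact linear-cost models is complete. It also leaves open whether an approximation can be made arbitrarily accurate at a bounded cost per observation.

The converses known to us do not settle these questions. Kronecker's theorem on Hankel matrices and the work of \citet{doob} link exponential polynomials to finite-dimensional states, so they only constrain algorithms that sweep through the data with a bounded memory. The hardness results of \citet{backurs} are conditional and need high-dimensional inputs. \citet{shoup} proved lower bounds for generic Vandermonde matrices that are superlinear when the circuit depth is restricted \citep[see also][]{kumar}. Recent preprints give bounds $\Omega(n\sqrt{\ln n})$ at any depth for Fourier matrices and Kronecker powers, assuming a result on the asymptotic spectrum of tensors \citep[][and references therein]{tomar}. These bounds concern particular matrices, and we do not use them.

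In this article, we show that the list is complete. The algorithms we consider may use any smooth two-argument operations and binary tests, with no restriction on depth, memory, or the size of constants. We prove the following results.
\begin{enumerate}
  \item A continuous stationary kernel has an exact linear-cost likelihood on all samplings with a given minimal spacing if and only if it is an \spleaf{} kernel. Otherwise the worst-case cost is $\Omega(n\ln n/\ln\ln n)$ (Theorem~\ref{thm:exact}).
  \item If such a kernel is not \spleaf{}, tends to zero, and is combined with white noise, then every linear-cost Gaussian approximation loses a fixed amount of expected log-likelihood per observation on some sampling (Theorem~\ref{thm:approx}).
  \item For an arbitrary kernel, the product of the covariance by a vector has a linear cost, precomputation aside, exactly when the grid rank is bounded (Theorem~\ref{thm:general}).
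  \item For stationary kernels that are analytic at large lags, the lower bound of Theorem~\ref{thm:exact} holds at almost every individual sampling (Theorem~\ref{thm:typical}).
\end{enumerate}

Like \citet{shoup}, we bound the dimension of a space of products. We multiply minors instead of entries, which removes the dependence on depth. We then show that, for this dimension, any kernel that is not \spleaf{} is as complex as the set of all permutations, even though the times are sorted. Grid rank comes from the theory of twin-width. \citet{tww4} showed that it separates exponential from factorial growth for classes of matrices over a finite alphabet, and \citet{tww5} proposed it as the corresponding notion over infinite fields. For multiplication algorithms in the finite case, see also \citet{kozma}.

Section~\ref{sec:main} defines the cost of a noise model and establishes the first three theorems. Section~\ref{sec:appli} applies the method to the kernels in common use, and Sect.~\ref{sec:conclusion} discusses the scope of the results. Two technical proofs are given in the appendices.

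\section{Noise models with a linear cost}
\label{sec:main}

We describe the algorithms under consideration in Sect.~\ref{sec:cost} and derive an obstruction to linear scaling in Sect.~\ref{sec:obstruction}. We apply it to stationary kernels in Sect.~\ref{sec:stationary} and to general kernels in Sect.~\ref{sec:general}.

\subsection{Cost of the likelihood, general case}
\label{sec:cost}

For a vector of residuals $y\in\R^n$, the log-likelihood is
\begin{equation}
  \label{eq:loglike}
  \ln\mathcal{L} = -\tfrac12\, y\t C(t)^{-1}y-\tfrac12\ln\det\big(2\pi C(t)\big).
\end{equation}

\subsubsection{Programs}

For a given $n$, a \emph{program} is a finite rooted tree. Its initial values are $y_1,\dots,y_n$, and it has two kinds of internal nodes.
\begin{itemize}
  \item An \emph{operation} computes a new value $g(u,v)$ from two earlier values. The function $g$ is of class $C^2$ on an open subset of $\R^2$, and it may depend on $t$ in any way.
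  \item A \emph{test} selects one of two subtrees according to whether an earlier value is positive.
\end{itemize}
Each leaf designates some values as outputs. For every admissible $t$ and every $y$, the operations that are executed must be evaluated inside their domains. The \emph{cost} is the depth of the tree.

Since $g$ may ignore its arguments, any function of the whole sampling costs one operation. The determinant is therefore essentially free, which only strengthens our lower bounds. An algorithm built from arithmetic, smooth library functions, and comparisons unrolls into a program. The model does not allow a real number to be turned into a memory address in one step. Theorem~\ref{thm:typical} lifts this restriction for addresses computed from $t$.

\subsubsection{Sparse formulas}

\citet{spleaf} observed that fast methods work by writing the covariance in terms of sparse matrices. We make this notion precise and show that it covers every program.

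A \emph{sparse formula} is an expression built from matrix variables by sums, products, transposes, and inverses. Each variable has fixed dimensions and a fixed set of positions where it may be nonzero. The \emph{size} is the total number of these positions, over all occurrences of variables. The formula \emph{represents} $M$ if it evaluates to $M$ for some real values of the entries. The \emph{sparse cost} $\spc(\M)$ of a family $\M$ of matrices of the same dimensions is the least $L$ such that at most $2^L$ formulas, each of size at most $L$, together represent all members of $\M$.

\begin{lem}
  \label{lem:program}
  Suppose that a program of cost $L$ computes, for all admissible $t$ and all $y\in\R^n$, either the vector $M(t)y\in\R^n$, or a scalar $c_1y\t M(t)y+c_0(t)$ with $M(t)$ symmetric and $c_1\neq0$. Then the family of the matrices $M(t)$ has sparse cost at most $4n+10L$.
\end{lem}

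\begin{prf}
Fix $t$. The set of vectors $y$ that reach a given leaf is the intersection of an open set and a closed set. Finitely many such sets cover $\R^n$, so one of them is dense in some ball and hence has an interior point. We differentiate the computation at that point.

Let $z$ be the vector of the at most $n+L$ values on the path to this leaf, and let $E=(\id_n\ \ 0)\t$. Let $W$ be the strictly lower triangular matrix whose row $a$ holds the first derivatives of the operation that computes $z_a$. The Jacobian $J$ of $z$ satisfies $J=E+WJ$, so
\begin{equation}
  J=(\id-W)^{-1}E.
\end{equation}
In the vector case, $M(t)$ consists of $n$ rows of $J$. This is a formula of size at most $3n+3L$.

In the scalar case, let $H_a$ be the Hessian of operation $a$, viewed as a function of $z$. It has at most four nonzero positions, and we set $H_a=0$ for inputs. The chain rule gives
\begin{equation}
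  \nabla^2z_a=\sum_bW_{a,b}\nabla^2z_b+J\t H_aJ.
\end{equation}
The Hessian of the output is thus $J\t HJ$, where $H$ is a linear combination of the $H_a$. After absorbing the factor $2c_1$ into $H$, we obtain
\begin{equation}
  M(t)=E\t(\id-W)\mt H(\id-W)^{-1}E,
\end{equation}
a formula of size at most $2n+2(n+3L)+4L$. In both cases the allowed positions depend only on the leaf, and there are at most $2^L$ leaves.
\end{prf}

This is the usual mechanism of algorithmic differentiation \citep[cf.][]{baur}. A family of invertible matrices and the family of its inverses have the same sparse cost. A lower bound on the sparse cost of the covariance therefore applies to the likelihood, to the $\chi^2$, to $Cy$, and to $C^{-1}y$.

\subsection{An obstruction to linear scaling}
\label{sec:obstruction}

\subsubsection{Products of minors}

Let $\Phi_1(M)$ be the vector of all minors of $M$, of all orders, including the empty minor, which equals $1$. For $d\geq1$, let $\Phi_d(M)=\Phi_1(M)^{\otimes d}$ be the vector of all products of $d$ minors. For a family $\M$ of matrices of the same dimensions, we define
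\begin{equation}
  h_d(\M)=\dim\,\mathrm{span}\{\Phi_d(M):M\in\M\}.
\end{equation}
This is the Hilbert function of $\M$ in Pl\"ucker coordinates, although we only need linear algebra. It is monotone under inclusion, subadditive under unions, and equal to $1$ for a single matrix.

\begin{lem}
  \label{lem:minors}
  (a) Transposing or inverting all members of a family, or extracting from them a submatrix at a fixed position, does not increase $h_d$.
  (b) The families of all sums $M+M'$ and of all products $MM'$, with $M\in\M$ and $M'\in\M'$, have $h_d\leq h_d(\M)h_d(\M')$.
  (c) The matrices represented by one formula of size $L$ have $h_d\leq(d+1)^L$. Consequently,
  \begin{equation}
    \label{eq:upper}
    h_d(\M)\leq(2d+2)^{\spc(\M)}.
  \end{equation}
\end{lem}

\begin{prf}
Transposition permutes the coordinates of $\Phi_1$, and extraction selects some of them. By Jacobi's identity for complementary minors, $\Phi_1(M^{-1})$ is a fixed signed permutation of $\Phi_1(M)$ divided by $\det M$. A nonzero scalar factor does not change a span. This proves (a).

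The Laplace and Cauchy--Binet expansions show that $\Phi_1(M+M')$ and $\Phi_1(MM')$ are bilinear functions of $\Phi_1(M)$ and $\Phi_1(M')$. The same then holds for $\Phi_d$, which proves (b).

Consider a matrix variable with $l$ allowed positions. A minor has degree at most one in each entry. Hence $\Phi_d$ is a vector-valued polynomial with at most $(d+1)^l$ monomials, and it takes its values in the span of their coefficient vectors. Induction on the formula, using (a) and (b), gives the bound $(d+1)^L$. Summing over $2^L$ formulas gives Eq.~(\ref{eq:upper}).
\end{prf}

\subsubsection{Permutation matrices}

For $m\geq2$, we write $d_m=\lceil\log_2m\rceil$. For a permutation $\pi$ of $\{1,\dots,m\}$, let $P_\pi$ be the matrix with ones at the positions $(i,\pi(i))$ and zeros elsewhere.

\begin{lem}
  \label{lem:perm}
  If $B$ is an invertible $m\times m$ matrix, the family of all matrices $P_\pi B$ has $h_{d_m}\geq m!$.
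\end{lem}

\begin{prf}
Multiplying by $B^{-1}$ and using Lemma~\ref{lem:minors}(b), we may assume $B=\id$. For $1\leq a\leq d_m$, let $J_a$ be the set of $j\leq m$ such that the $a$-th binary digit of $j-1$ is one. Consider the coordinate of $\Phi_{d_m}$ given by
\begin{equation}
  f_\pi(M)=\prod_{a=1}^{d_m}\det M[\pi^{-1}(J_a),J_a],
\end{equation}
where $M[I,J]$ is the submatrix with rows $I$ and columns $J$. We have $f_\pi(P_{\pi'})\neq0$ if and only if $\pi'^{-1}(J_a)=\pi^{-1}(J_a)$ for all $a$. This says that $\pi(i)-1$ and $\pi'(i)-1$ have the same digits for all $i$, that is, $\pi'=\pi$. The vectors $\Phi_{d_m}(P_\pi)$ are therefore linearly independent.
\end{prf}

Our lower bounds come from comparing Lemmas~\ref{lem:minors} and~\ref{lem:perm}, since
\begin{equation}
  \label{eq:ratio}
  \frac{\ln m!}{\ln(2d_m+2)}\sim\frac{m\ln m}{\ln\ln m}.
\end{equation}

\subsubsection{Rows selected in chronological order}

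The rows of a covariance matrix come in chronological order and cannot be permuted. The next lemma shows that a long enough supply of invertible blocks makes this constraint invisible to $h_d$. It requires no relation between the blocks, which is why we need no smoothness of the kernel.

\begin{lem}
  \label{lem:order}
  For every $m\geq2$, there is an integer $N_0(m)$ with the following property. Let $B_1,\dots,B_{N_0}$ be invertible $m\times m$ matrices. Let $\mathcal{R}$ be the family of $m\times m$ matrices obtained by choosing $i_1<\dots<i_m$ and taking as row $a$ any row of $B_{i_a}$. Then $h_{d_m}(\mathcal{R})\geq m!$.
\end{lem}

\begin{prf}
Let $d=d_m$, and let $\mu(B)\in\R^\Delta$ be the vector of all monomials of degree at most $d$ in the entries of $B$. We take $N_0=m^\Delta$. For an interval $I$ of indices, let $V(I)$ be the span of the $\mu(B_i)$ with $i\in I$.

Start from $I=\{1,\dots,N_0\}$ and cut $I$ into $m$ equal subintervals. If one of them has a smaller span than $I$, replace $I$ by it and repeat. The dimension of the span lies between $1$ and $\Delta$, so there are at most $\Delta-1$ replacements. We end with nonempty intervals $I_1<\dots<I_m$ that all have the same span. Fix $B=B_i$ for some $i\in I_1$. Then $\mu(B)\in V(I_a)$ for every $a$.

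For a permutation $\pi$, let $R_\pi(X_1,\dots,X_m)$ be the matrix whose row $a$ is row $\pi(a)$ of $X_a$. A product of $d$ minors has degree at most $d$ in the entries of each row. There is thus a multilinear map $\Lambda_\pi$ such that
\begin{equation}
  \Phi_d\big(R_\pi(X_1,\dots,X_m)\big)=\Lambda_\pi\big(\mu(X_1),\dots,\mu(X_m)\big).
\end{equation}
Set every $X_a$ equal to $B$, so that the left-hand side is $\Phi_d(P_\pi B)$. On the right-hand side, expand the $a$-th argument as a combination of the $\mu(B_i)$ with $i\in I_a$. Each resulting term is a multiple of $\Phi_d(R)$ for some $R\in\mathcal{R}$. The span associated with $\mathcal{R}$ therefore contains every $\Phi_d(P_\pi B)$, and Lemma~\ref{lem:perm} applies.
\end{prf}

\subsection{Stationary kernels}
\label{sec:stationary}

We fix a minimal spacing $\delta>0$ and consider the samplings
\begin{equation}
  T_n=\{t\in\R^n:\ t_{i+1}-t_i\geq\delta\ \text{for all}\ i<n\}.
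\end{equation}
The covariance is given by Eq.~(\ref{eq:model}) and is assumed positive definite. The symmetric matrix $F(t)$ is arbitrary, except that $F_{i,j}(t)=0$ when $|t_i-t_j|$ exceeds a fixed range $\tau_F\geq0$. We write $\CC_n=\{C(t):t\in T_n\}$. Implied constants may depend on $k$, $\delta$, and $\tau_F$.

\subsubsection{Exact likelihood}

We first express the failure of Eq.~(\ref{eq:tail}) in terms of linear independence. This is a half-line version of the classical description of finite-dimensional translation-invariant spaces \citep{anselone}.

\begin{lem}
  \label{lem:tail}
  Let $k$ be continuous and not an \spleaf{} kernel. For every $m$, there is $v\in T_m$ such that the functions $x\mapsto k(x-v_j)$ are linearly independent on every half-line $(X,\infty)$.
\end{lem}

\begin{prf}
The property is inherited by subsequences of $v$. Suppose that the lemma fails, and let $(v_1,\dots,v_r)$ be a longest sequence with the property, possibly empty. Let $E_X$ be the span of the functions $k(\cdot-v_j)$ on $(X,\infty)$. Set $v_*=v_r+\delta$, or $v_*=0$ if $r=0$. By maximality, every $w\geq v_*$ belongs to one of the sets
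\begin{equation}
  Y_X=\{w\geq v_*:\ k(\cdot-w)|_{(X,\infty)}\in E_X\},\qquad X\in\Z.
\end{equation}
A finite-dimensional space of functions is closed under pointwise limits, so each $Y_X$ is closed. By Baire's theorem, some $Y_X$ contains an open interval $I$.

For $\varphi$ smooth and compactly supported in $I$, consider the function
\begin{equation}
  f_\varphi(x)=\int k(x-w)\varphi(w)\,\mathrm{d}w,\qquad x>X.
\end{equation}
It lies in $E_X$, as a limit of Riemann sums, and $f_\varphi'=f_{\varphi'}$. The $f_\varphi$ thus form a finite-dimensional space that is stable under differentiation. Its members solve a linear differential equation with constant coefficients, so they are exponential polynomials. Letting $\varphi$ tend to a Dirac mass at $w\in I$ shows that $k(\cdot-w)$ belongs to this space. Hence $k$ satisfies Eq.~(\ref{eq:tail}), a contradiction.
\end{prf}

\begin{thm}
  \label{thm:exact}
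  Let $k$ be continuous.
  \begin{enumerate}
    \item If $k$ is an \spleaf{} kernel, the likelihood is computed for all $t\in T_n$ by a program of cost $\O(n)$.
    \item Otherwise,
    \begin{equation}
      \label{eq:mainbound}
      \spc(\CC_n)\geq\left(\tfrac12-o(1)\right)\frac{n\ln n}{\ln\ln n},
    \end{equation}
    and every program that computes the likelihood, the $\chi^2$, $Cy$, or $C^{-1}y$ for all $t\in T_n$ has cost $\Omega(n\ln n/\ln\ln n)$.
  \end{enumerate}
\end{thm}

\begin{prf}
The first part is the result of \citet{spleaf}. The translates of an exponential polynomial span a space of finite dimension $r$. Hence $k(t_i-t_j)=\sum_{s\leq r}U_s(t_i)V_s(t_j)$ for $t_i-t_j\geq\tau_0$, with suitable functions $U_s$ and $V_s$. The matrix $C$ is then a symmetric semiseparable matrix of rank $r$ plus a banded matrix of half-bandwidth $b=\lceil\max(\tau_0,\tau_F)/\delta\rceil$. For such a positive definite matrix, their Cholesky recursion evaluates Eq.~(\ref{eq:loglike}) in $\O((r+b+1)^2n)$ operations.

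For the second part, let $m\geq2$ and $n\geq2m$, and take $v$ from Lemma~\ref{lem:tail}. Every half-line contains points $x_1,\dots,x_m$ for which the matrix $(k(x_a-v_j))_{a,j}$ is invertible. We choose $N_0(m)$ such groups of points in succession. The first group lies beyond $v_m+\tau_F+\delta$, and each later group lies at least $\delta$ beyond the previous one. Let $B_1,\dots,B_{N_0}$ be the corresponding matrices.

Now form a sampling that starts with $v_1,\dots,v_m$, continues with one point from each of $m$ different groups, and ends with $n-2m$ further times at spacing $\delta$. It belongs to $T_n$. The term $F$ vanishes on the block of $C$ with rows $m+1,\dots,2m$ and columns $1,\dots,m$. As the chosen points vary, this block runs over the whole family $\mathcal{R}$ of Lemma~\ref{lem:order}. Therefore,
\begin{equation}
  \label{eq:hard}
  h_{d_m}(\CC_n)\geq m!\qquad(n\geq2m).
\end{equation}
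Taking $m=\lfloor n/2\rfloor$ and using Eqs.~(\ref{eq:upper}) and~(\ref{eq:ratio}) gives Eq.~(\ref{eq:mainbound}). Lemma~\ref{lem:program} gives the bound for programs.
\end{prf}

The theorem also holds for a regular cadence with missing data. In that case the times lie in $\delta\Z$, the kernel is any sequence, and Eq.~(\ref{eq:tail}) is only required at lags in $\delta\Z$. Lemma~\ref{lem:tail} is then immediate with $v_j=j\delta$, because a dependence on a half-line is a linear recurrence for $k$. The rest of the proof is unchanged. The covariance sequences with a linear cost for all patterns of gaps are thus exactly those that eventually satisfy a linear recurrence, as ARMA covariances do.

\subsubsection{Approximate likelihood}

In practice, a costly covariance $C$ is replaced by a cheaper one, $\tilde C$. The expected loss in log-likelihood is the Kullback--Leibler divergence
\begin{equation}
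  \KL(C\,\|\,\tilde C)=\tfrac12\left(\mathrm{tr}(\tilde C^{-1}C)-n-\ln\det(\tilde C^{-1}C)\right).
\end{equation}
We show that even the weak requirement $\KL=o(n)$ is incompatible with a linear cost. The tool is a stability property of $h_d$, which we prove in Appendix~\ref{sec:stability}. We denote by $\|X\|_*$ the sum of the singular values of $X$.

\begin{lem}
  \label{lem:stable}
  Let $B_1,\dots,B_D$ be $p\times p$ matrices such that $\Phi_d(B_1),\dots,\Phi_d(B_D)$ are linearly independent. For a word $w\in\{1,\dots,D\}^N$, let $B_w=\diag(B_{w_1},\dots,B_{w_N})$. There is $\eta>0$, independent of $N$, such that any family $(M_w)$ with $\|M_w-B_w\|_*\leq\eta N$ for all $w$ has $h_d\geq(\sqrt D/2)^N$.
\end{lem}

\begin{thm}
  \label{thm:approx}
  Let $k$ be a continuous positive semidefinite kernel that tends to zero at infinity and is not \spleaf{}, and let $F=\sigma^2\id$ with $\sigma>0$. For every $A>0$, there are $\varepsilon>0$ and $n_0$ such that the following holds for $n\geq n_0$. Let $\tilde C(t)$, $t\in T_n$, be any positive definite matrices whose likelihood is computed by a program of cost at most $An$, or whose sparse cost is at most $An$. Then
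  \begin{equation}
    \KL\big(C(t)\,\|\,\tilde C(t)\big)\geq\varepsilon n\quad\text{for some }t\in T_n.
  \end{equation}
\end{thm}

\begin{prf}
Let $Q(t)=\tilde C(t)^{-1}$ and $A'=4+10A$. In both cases, the family of the $Q(t)$ has sparse cost at most $A'n$. By Eq.~(\ref{eq:ratio}), we can fix $m$ such that, with $d=d_m$ and $D=m!$,
\begin{equation}
  \label{eq:choosem}
  \sqrt D/2>(2d+2)^{4A'm}.
\end{equation}
Let $p=n_0=2m$. By Eq.~(\ref{eq:hard}) and Lemma~\ref{lem:minors}(a), there are $D$ samplings in $T_p$ whose inverse covariance matrices $B_1,\dots,B_D$ have independent images under $\Phi_d$. We call these samplings \emph{runs}, and we take $\eta$ from Lemma~\ref{lem:stable}.

Let $n\geq p$ and $N=\lfloor n/p\rfloor$, so that $n\leq4mN$. For a word $w$, let $t^w\in T_n$ consist of translates of the runs $w_1,\dots,w_N$, followed by $n-Np$ single times, with long gaps between all these pieces. Translation does not change the covariance of a run. Since $k$ tends to zero, the leading $Np\times Np$ block of $C(t^w)^{-1}$ tends to $B_w$ as the gaps grow. We choose the gaps so that it is within $\eta N/2$ of $B_w$ in the norm $\|\cdot\|_*$.

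Suppose that $\|Q(t^w)-C(t^w)^{-1}\|_*\leq\eta N/2$ for all $w$. Extracting a block does not increase this norm, so Lemma~\ref{lem:stable} applies to the leading blocks of the $Q(t^w)$. With Eq.~(\ref{eq:upper}), it gives
\begin{equation}
  (\sqrt D/2)^N\leq(2d+2)^{A'n}\leq(2d+2)^{4A'mN},
\end{equation}
which contradicts Eq.~(\ref{eq:choosem}). Hence some $t=t^w$ satisfies $\|Q-C^{-1}\|_*>\eta n/(8m)$.

For this $t$, let $x_i>-1$ be the eigenvalues of $C^{1/2}(Q-C^{-1})C^{1/2}$. All eigenvalues of $C$ are at least $\sigma^2$, so $\sum_i|x_i|\geq\sigma^2\|Q-C^{-1}\|_*$. The function $\phi(x)=x-\ln(1+x)$ satisfies $\phi(x)\geq\phi(|x|)$ for $x>-1$, and it is convex and increasing on $[0,\infty)$. Therefore,
\begin{equation}
  \KL(C\,\|\,\tilde C)=\frac12\sum_i\phi(x_i)\geq\frac n2\,\phi\left(\frac{\sigma^2\eta}{8m}\right),
\end{equation}
which defines $\varepsilon$.
\end{prf}

The substitute $\tilde C$ need not be stationary, and it may be tuned to $n$ and to $t$. The hard samplings are sequences of observing runs of bounded length. If $\sup_{u\geq\tau}|k(u)|$ is integrable in $\tau$, the correlations between runs have small absolute row sums uniformly in $n$, so the gaps can also be chosen independently of $n$.

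\subsection{Nonstationary kernels}
\label{sec:general}

We now let $C_{i,j}(t)=K(t_i,t_j)$, where $K$ is an arbitrary symmetric function. The admissible samplings form any set of increasing sequences that is closed under the deletion of points. We again write $\CC_n$ for the family of matrices of size $n$.

The \emph{grid rank} of a matrix is the largest $q$ for which its rows and its columns can each be cut into $q$ intervals so that all $q^2$ cells have rank at least $q$ \citep{tww4,tww5}. It is zero for a zero matrix, and it does not increase when rows or columns are deleted.

\begin{thm}
  \label{thm:general}
  The following are equivalent.
  \begin{enumerate}
    \item[(a)] The matrices $C(t)$ have bounded grid rank.
    \item[(b)] The products $C(t)y$ are computed by programs of cost $\O(n)$.
    \item[(c)] $\spc(\CC_n)=\O(n)$.
  \end{enumerate}
  If the $C(t)$ are positive definite and their likelihood has programs of cost $\O(n)$, these conditions hold.
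\end{thm}

The main content is that (a) is necessary. We select rows and columns from the cells according to a permutation, as \citet{tww4} do. They then apply Ramsey's theorem to the finitely many possible entries. Over the reals this is not available, and Lemma~\ref{lem:order} takes its place.

\medskip
\begin{prf}
Lemma~\ref{lem:program} shows that (b) implies (c), and that a linear-cost likelihood implies (c). We show that (a) implies (b) in Appendix~\ref{sec:construction}. It remains to show that (c) implies (a).

Let $\Sub_m$ be the family of all $m\times m$ submatrices of all the $C(t)$. It is closed under transposition. Each member is a submatrix of a matrix of $\CC_n$ with $n\leq2m$, at one of at most $4^n$ positions. By (c) and Eq.~(\ref{eq:upper}), there is a constant $A$ such that
\begin{equation}
  \label{eq:tame}
  h_d(\Sub_m)\leq(d+1)^{Am}\qquad\text{for all }m,d\geq1.
\end{equation}

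\textit{Step 1: few intervals have a large rank.}
Fix $\rho\geq2$ with $\rho!>(d_\rho+1)^{A\rho}$. By Eq.~(\ref{eq:tame}) and the transpose of Lemma~\ref{lem:order}, no $\rho$ rows of any $C(t)$ have rank $\rho$ on each of $N_0(\rho)$ disjoint column intervals. Set $q=2\rho-1$ and $N_1=\binom q\rho N_0(\rho)$. By the pigeonhole principle, no $q$ rows have rank at least $\rho$ on each of $N_1$ disjoint column intervals.

\textit{Step 2: isolating the cells.}
Suppose that the grid rank is unbounded, and fix $g\geq2$. Take a matrix $C(t)$ cut into $G\times G$ cells of rank at least $q$, where $G$ is large. For $i\leq g$ and $j\leq G$, choose a set $X_{i,j}$ of $q$ rows and a set $Y_{i,j}$ of $q$ columns that define an invertible submatrix of cell $(i,j)$.

We color each triple $j_1<j_2<j_3$ with $2g$ bits. For each $i\leq g$, one bit records whether $X_{i,j_1}$ has rank at least $\rho$ on the union of the column intervals $j_2,\dots,j_3$. Another records the same for $X_{i,j_3}$ on the intervals $j_1,\dots,j_2$. For $G$ large enough, Ramsey's theorem gives a set $H$ of $\max(2N_1+1,g+2)$ indices whose triples all have the same color.

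All bits of this color are zero. Otherwise, $X_{i,\min H}$ or $X_{i,\max H}$ would contradict Step~1 on the $N_1$ disjoint intervals defined by successive pairs of the other elements of $H$. Choose $j(1)<\dots<j(g)$ in $H$, avoiding its two extreme elements. For all $i,l\leq g$, the rows $X_{i,j(l)}$ then have rank below $\rho$ on the union of the column intervals $j(l')$ with $l'>l$. The same holds for $l'<l$.

\textit{Step 3: extracting permutations.}
For a permutation $\pi$ of $\{1,\dots,g\}$, let $M_\pi\in\Sub_{qg}$ be the submatrix with row blocks $X_{i,j(\pi(i))}$, $i\leq g$, and column blocks $Y_{\pi^{-1}(l),j(l)}$, $l\leq g$. Both lists are in increasing order. Block $(i,\pi(i))$ is invertible. By Step~2, the rest of block row $i$ has rank at most $2\rho-2<q$, so it is annihilated on the left by a nonzero row vector $\alpha_i$. We choose a column vector $\beta_{\pi(i)}$ such that the product of $\alpha_i$, block $(i,\pi(i))$, and $\beta_{\pi(i)}$ equals one. Then
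\begin{equation}
  \diag(\alpha_1,\dots,\alpha_g)\,M_\pi\,\diag(\beta_1,\dots,\beta_g)=P_\pi.
\end{equation}
Each outer factor has $qg$ allowed positions, which do not depend on $\pi$. Lemmas~\ref{lem:minors} and~\ref{lem:perm} and Eq.~(\ref{eq:tame}) give
\begin{equation}
  g!\leq(d_g+1)^{(A+2)qg}.
\end{equation}
Since $A$ and $q$ do not depend on $g$, this is false for large $g$.
\end{prf}

In (b), the coefficients of the program are functions of $t$, and the work needed to find them is not counted. The theorem thus characterizes fast multiplication after precomputation.

\section{Application to common kernels}
\label{sec:appli}

We classify the usual stationary kernels in Sect.~\ref{sec:kernels}. In Sect.~\ref{sec:typical}, we show that their cost is not caused by exceptional samplings.

\subsection{Kernels}
\label{sec:kernels}

The \celerite{} kernels, the Mat\'ern kernels of half-integer order, and all compactly supported kernels satisfy Eq.~(\ref{eq:tail}), as do their sums and products.

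An exponential polynomial is an entire function that grows at most exponentially in the complex plane. The other Mat\'ern kernels have a branch point at the origin, and the rational quadratic kernel has singularities on the imaginary axis. The kernels of Eq.~(\ref{eq:qp}) are entire, but they grow faster than any exponential along the imaginary axis. By uniqueness of analytic continuation, none of these is an \spleaf{} kernel. They all tend to zero, so both Theorems~\ref{thm:exact} and~\ref{thm:approx} apply.

As a bound valid for all kernels, Theorem~\ref{thm:exact} is optimal up to the factor $\ln\ln n$. Consider white noise plus the periodic kernel
\begin{equation}
  \label{eq:periodic}
  k(\tau)=\cosh\left(\{\tau\}-\tfrac12\right),
\end{equation}
where $\{\tau\}$ is the fractional part of $\tau$. Its Fourier coefficients are positive. It has a corner at every integer, so it is not \spleaf{}. Once the observations are sorted by phase $\{t_i\}$, which takes $\O(n\ln n)$ tests, the covariance is semiseparable of rank two. The likelihood therefore has cost $\O(n\ln n)$.

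\subsection{Typical samplings}
\label{sec:typical}

For the kernel of Eq.~(\ref{eq:periodic}), a program written for one particular sampling has a linear cost, because the sorting can be done in advance. For analytic kernels, such preparation does not help. We keep the setting of Sect.~\ref{sec:stationary}, with real times.

\begin{thm}
  \label{thm:typical}
  Let $k$ be continuous, real analytic on a half-line $(\tau_1,\infty)$, and not \spleaf{}. For Lebesgue-almost every $t\in T_n$, every sparse formula that represents $C(t)$ has size at least
  \begin{equation}
    \left(\tfrac12-o(1)\right)\frac{n\ln n}{\ln\ln n}.
  \end{equation}
  For the kernels of Eq.~(\ref{eq:qp}), the bound is $(\frac12-o(1))n^2$. A program that computes the exact likelihood for this single sampling has a cost of at least the same order.
\end{thm}

\begin{prf}
Let $b=\lceil\max(\tau_1,\tau_F)/\delta\rceil$, $m=\lfloor(n-b)/2\rfloor$, and $d=d_m$. The block of $C(t)$ with the last $m$ rows and the first $m$ columns is $B(x,v)=(k(x_i-v_j))_{i,j}$, where $x$ and $v$ are the corresponding times. This matrix is analytic on the convex open set
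\begin{equation}
  \mathcal{U}=\{(x,v)\in\R^{2m}:\ x_i-v_j>\tau_1\ \text{for all}\ i,j\},
\end{equation}
which contains every pair $(x,v)$ arising from $T_n$. By Lemma~\ref{lem:tail}, it is invertible somewhere in $\mathcal{U}$. Permuting the $x_i$ preserves $\mathcal{U}$, so by Lemma~\ref{lem:perm} the vectors $\Phi_d(B(x,v))$ span a space of dimension at least $m!$.

Fix a formula of size $L$ with $(d+1)^L<m!$. By Lemma~\ref{lem:minors}, the same block of the matrices that it represents gives a span of smaller dimension. Some linear form $f$ vanishes on this smaller span but not on the larger one. The function $f(\Phi_d(B(x,v)))$ is analytic and not identically zero on $\mathcal{U}$, so its zeros form a null set. The formula thus represents $C(t)$ only for a null set of samplings. There are countably many formulas, and the first bound follows.

The second bound uses the classical transcendence degree argument \citep[see][]{bcs}. Consider the $n'=\binom{n-b}{2}$ entries $k(t_i-t_j)$ with $i-j>b$. For Eq.~(\ref{eq:qp}), a monomial in these entries with exponents $e=(e_{i,j})$ equals $\exp(-q_e(t)+\O(1))$ on $\R^n$, where
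\begin{equation}
  q_e(t)=\sum_{i-j>b}e_{i,j}\frac{(t_i-t_j)^2}{2\ell^2}.
\end{equation}
Different exponents give different quadratic forms. For any nonzero polynomial in the entries, one monomial therefore dominates along a generic ray of $\R^n$. This polynomial is then a nonzero analytic function of $t$, and it vanishes on a null set.

The entries of a formula of size $L<n'$ are rational functions of at most $L$ variables. Any $n'$ of them satisfy a nonzero polynomial relation. Such a formula thus represents $C(t)$ only on a null set, and we conclude by countability as before. The statement about programs follows from Lemma~\ref{lem:program}.
\end{prf}

\section{Conclusion}
\label{sec:conclusion}

The \spleaf{} model was introduced to combine stellar and calibration noise at a linear cost. We have shown that it already contains every continuous stationary kernel whose exact likelihood has a linear cost on all samplings with a minimal spacing, for algorithms made of smooth operations and binary tests. For other kernels that tend to zero, in the presence of white noise, the cost per observation of any Gaussian approximation must diverge as its worst-case error per observation tends to zero. Without stationarity, bounded grid rank is necessary for a linear-cost likelihood, and it is necessary and sufficient for linear-cost multiplication after precomputation.

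These results are asymptotic, and they do not diminish the value of approximations at a fixed accuracy. In particular, the constant $\varepsilon$ of Theorem~\ref{thm:approx} may be very small. Three questions remain open. We do not know how fast the cost per observation must grow with the accuracy for a given kernel. We do not know whether the factor $\ln\ln n$ can be removed from Theorem~\ref{thm:exact}. Finally, we do not know which nonstationary kernels of bounded grid rank have a linear-cost likelihood.

\appendix

\section{Stability of the products of minors}
\label{sec:stability}

We prove Lemma~\ref{lem:stable}. The difficulty is that $M_w$ need not be block diagonal, and that its distance to $B_w$ may grow with $N$. We show that, in a suitable basis, the products of minors of $M_w$ are still concentrated near the word $w$.

\textit{Coordinates.}
Let $\mathcal{E}=\R^R$ be the space in which $\Phi_d$ takes its values for $p\times p$ matrices. We complete the vectors $e_a=\Phi_d(B_a)$, $a\leq D$, to a basis $e_1,\dots,e_R$ of $\mathcal{E}$. Let $\gamma\geq1$ bound the $\ell^\infty$ norms of these vectors and the $\ell^1$ norms of the dual basis vectors.

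Cut the rows and the columns of an $Np\times Np$ matrix $M$ into $N$ blocks of length $p$. Call a minor \emph{balanced} if it uses as many rows as columns from each block. A product of $d$ balanced minors is specified by one coordinate index of $\mathcal{E}$ for each block. These products therefore form a vector $\Psi(M)\in\mathcal{E}^{\otimes N}$, which is a coordinate projection of $\Phi_d(M)$. We expand it as
\begin{equation}
  \Psi(M)=\sum_{u\in\{1,\dots,R\}^N}\psi_u(M)\,e_{u_1}\otimes\dots\otimes e_{u_N}.
\end{equation}
Each $\psi_u$ is a polynomial in the entries of $M$. The coordinate of $\Psi(M)$ in which all minors are empty equals one, so
\begin{equation}
  \label{eq:mass}
  \sum_u|\psi_u(M)|\geq\gamma^{-N}.
\end{equation}

\textit{Order of vanishing.}
Suppose that $u$ and $w$ differ in $\kappa$ places. We claim that every partial derivative of $\psi_u$ of order $j<\kappa/2$ vanishes at $B_w$. Such a derivative involves at most $j$ entries, whose rows and columns meet at most $2j<\kappa$ blocks. Some block $b$ with $u_b\neq w_b$ is thus not met. When only these entries vary, $B_{w_b}$ remains a direct summand of the matrix. Every balanced minor is then a minor of $B_{w_b}$ times a minor of the rest. No sign appears, because moving block $b$ to the front applies the same permutation to the selected rows and columns. Hence $\Psi$ has the tensor factor $e_{w_b}$ in position $b$, and $\psi_u$ stays zero. This proves the claim.

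\textit{Concentration.}
Every minor of a complex matrix $X$ with singular values $s_i$ has modulus at most $\prod_i(1+s_i)\leq\exp\|X\|_*$. Let $\beta=\max_a\|B_a\|_*$, let $0<\eta<1$, and consider the polynomial
\begin{equation}
  f(z)=\psi_u\big(B_w+z(M_w-B_w)\big).
\end{equation}
For complex $|z|\leq1/\eta$, its matrix argument has norm $\|\cdot\|_*$ at most $(\beta+1)N$. Thus $|f(z)|\leq\Gamma^N$, where $\Gamma=\gamma\exp(d(\beta+1))$. By the claim, $f$ vanishes at the origin to order at least $\kappa/2$. The Schwarz lemma gives
\begin{equation}
  |\psi_u(M_w)|=|f(1)|\leq\Gamma^N\eta^{\kappa/2}.
\end{equation}
We now fix $\eta$ such that $R\,\Gamma\gamma\,\eta^{1/8}\leq1/3$. This choice does not depend on $N$. The words $u$ with $\kappa>N/4$ contribute at most
\begin{equation}
  R^N\Gamma^N\eta^{N/8}\leq(3\gamma)^{-N}
\end{equation}
to $\sum_u|\psi_u(M_w)|$. By Eq.~(\ref{eq:mass}), at least two thirds of the $\ell^1$ norm of the vector $(\psi_u(M_w))_u$ lies in the Hamming ball of radius $N/4$ around $w$.

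\textit{Independence.}
A Hamming ball of radius $N/2$ in $\{1,\dots,D\}^N$ contains at most $2^ND^{N/2}$ words. A greedy choice thus gives at least $(\sqrt D/2)^N$ words at pairwise distances greater than $N/2$. Their balls of radius $N/4$ in $\{1,\dots,R\}^N$ are disjoint. For these words, let $x_w$ be the vector $(\psi_u(M_w))_u$ scaled to unit $\ell^1$ norm. Splitting each $x_w$ into its parts inside and outside its ball, we find
\begin{equation}
  \Big\|\sum_wc_wx_w\Big\|_1\geq\left(\tfrac23-\tfrac13\right)\sum_w|c_w|
\end{equation}
for all scalars $c_w$. The $x_w$ are linearly independent, and so are the corresponding $\Phi_d(M_w)$. This proves Lemma~\ref{lem:stable}.

\section{Multiplication in the case of a bounded grid rank}
\label{sec:construction}

We prove that (a) implies (b) in Theorem~\ref{thm:general}. The construction repeatedly discards rows or columns at the price of a sparse correction, in the manner of recursive skeletonization \citep{martinsson}. Assume that all grid ranks are below $q$.

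A 0--1 matrix \emph{avoids} a 0--1 pattern if none of its submatrices of the same dimensions has ones wherever the pattern does. Let $P$ be a $q^2\times q^2$ permutation matrix with exactly one nonzero entry in each of its $q^2$ blocks of size $q\times q$. Let $P'$ be obtained from $P$ by doubling every column. We use two published results, with a common integer constant $c=c(q)$.
\begin{itemize}
  \item An $N\times N$ matrix that avoids $P'$ has at most $cN$ ones \citep{geneson}.
  \item At most $c^N$ matrices of size $N\times N$ avoid $P$ \citep{klazar,marcus}.
\end{itemize}

Set $s=4q(2c+1)$. Let $M$ be an $a\times a'$ submatrix of some $C(t)$, with $a\geq a'$ and $a\geq s$. We cut its rows and columns into consecutive groups of $s$, the last ones possibly shorter. There are at most $N=\lceil a/s\rceil\leq2a/s$ groups on each side. Arrays of cells are padded with zero columns to size $N\times N$.

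Call a cell \emph{heavy} if it has rank at least $q$, and \emph{light} otherwise. The array of heavy cells avoids $P$, since an occurrence of $P$ would give $M$ a grid rank of at least $q$.

In each row group, we scan the cells from left to right. We mark a cell as soon as the cells scanned since the previous mark, including the current one, have joint rank at least $q$. Every heavy cell is marked. If a row group has marks at $j<j'$, it has rank at least $q$ on the column groups $j+1,\dots,j'$. An occurrence of $P'$ among the marks would thus give $q^2$ rectangles of rank at least $q$, with disjoint row and column ranges, arranged like the ones of $P$. This is again excluded by the grid rank. There are therefore at most $cN$ marks.

A row group with $l$ marks has at most $l+1$ stretches of unmarked cells and at most $l$ marked light cells, each of rank below $q$. Its light cells thus have joint rank at most $(2l+1)q$. In each row group, we keep a set of rows that forms a basis of the rows restricted to the light cells. The number of rows kept is at most $(2c+1)qN\leq a/2$. Let $M'$ be the submatrix of $M$ formed by these rows. Then
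\begin{equation}
  \label{eq:step}
  M=UM'+S,
\end{equation}
where $U$ is block diagonal and expresses each row in the basis of its group, and $S$ is supported on the heavy cells. The matrices $U$ and $S$ have at most $sa+cNs^2=\O(a)$ allowed positions. These positions are determined by the kept rows and the heavy cells, for which there are at most $2^ac^N=2^{\O(a)}$ possibilities.

We start from $M=C(t)$ and repeat this step on $M'$, exchanging rows and columns whenever the columns are more numerous. We stop when the matrix is empty or both of its dimensions are below $s$. Each step multiplies the sum of the dimensions by at most $3/4$. The nested expression given by Eq.~(\ref{eq:step}) and its transpose therefore has $\O(n)$ allowed positions in total, and it can be applied to a vector in $\O(n)$ operations. Only $2^{\O(n)}$ arrangements of the positions can occur. A program selects the right one with $\O(n)$ tests on functions of $t$, and then performs these operations.

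\end{document}
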